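# A Short Proof of the Kernel Formulation of the Hilbert Sinkhorn Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hilbert Sinkhorn divergence is an entropic transport cost between measures carried into a reproducing kernel Hilbert space by a feature map. The main theorem of Li, Wang, Li, Pang and Xu says that it can be computed on the sample space from the kernel alone. The obstacle in proving this is that the feature map may be many-to-one, so there is no inverse map to carry a coupling back. We carry back the density of the coupling instead, which needs only composition. The resulting proof has two short steps and one inequality, $\log t\le t-1$. It uses no disintegration or duality, and it holds on every measurable sample space, even when the divergence is infinite. We also deduce the unregularized identity and strong consistency.

## 1. Introduction

Entropic regularization makes optimal transport computable by matrix scaling [3]. Li et al. [9] pose the regularized problem in a reproducing kernel Hilbert space (RKHS) and call its value the Hilbert Sinkhorn divergence (HSD). Their main result, Theorem 1 of [9], identifies this problem with one on the sample space, both in value and in minimizers. It underlies their algorithm and later applications such as [10]. The unregularized counterpart is due to Zhang, Wang and Nehorai [11].

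**Related work.** The standard methods for such an identity fall into three classes. The first is change of variables. If the feature map $\phi$ has a measurable inverse on its image, couplings can be moved in both directions without changing cost or entropy. This does not reach the full theorem, which has no injectivity hypothesis. In general the entropy does change (Section 3.2).

The second is duality. One takes optimal Schrödinger potentials in the feature space and composes them with $\phi$. This rests on an existence theorem and an optimality criterion for potentials, such as those of Di Marino and Gerolin [4] for bounded costs.

The third is gluing, as in the shadow construction of Eckstein and Nutz [5, Def. 3.1, Lem. 3.2]. Adapted to our setting, it disintegrates both marginals along $\phi$ and lifts a coupling $\gamma$ to $\int\mu_u\otimes\nu_v\,d\gamma(u,v)$. The data processing inequality is then applied twice, to this Markov kernel and to the map $(\phi,\phi)$. This is the simplest published method we know that handles non-injective maps and unbounded costs.

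The proof in [9] is deferred to a supplement, and we have not been able to examine that argument. Our comparison is therefore with these three methods.

**Motivations.** Gluing lifts every coupling, which is more than the theorem requires. A coupling without a density has infinite entropy and can be ignored. A density is a function, and a function can be composed with any map. This observation removes both disintegrations and the data processing inequality for Markov kernels.

The ingredients are classical. Kullback and Leibler [7] showed that a map cannot increase relative entropy, and that it preserves relative entropy when the density factors through it. Composing a density with a map is also how the dynamic Schrödinger problem is reduced to the static one [6, 8]. We claim only their use as a shortcut here, which specialists may regard as folklore. Both facts are proved below where they are needed.

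**Contributions.**

- We prove both conclusions of [9, Thm. 1] from basic integration theory: the Tonelli and Radon–Nikodym theorems and the pushforward formula (Thm. 1). No result of [9] or of transport theory is used.
- We apply the theorem to quantized feature maps to obtain the case $\epsilon=0$ (Prop. 1) and strong consistency (Thm. 2). These are consequences of the main proof and play no part in it.

## 2. Preliminary

Let $\mathcal X$ be a measurable space and $k$ a real positive definite kernel on it, with RKHS $\mathcal H$ and feature map $\phi(x)=k(\cdot,x)$. Put $T(x,y)=(\phi(x),\phi(y))$ and $c_\phi(u,v)=\|u-v\|_{\mathcal H}^2$. By the reproducing property,

$$c_{\mathcal H}(x,y):=k(x,x)+k(y,y)-2k(x,y)=c_\phi(T(x,y)).\tag{1}$$

The space $\mathcal H$ carries its Borel $\sigma$-field, and products carry product $\sigma$-fields. We assume only that $\phi$ and $c_\phi$ are measurable, which is needed to define the HSD. This is automatic for a continuous kernel on a subset of $\mathbb R^d$, since $\phi$ is then continuous and $\mathcal H$ is separable.

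**Definition 1 (Hilbert embedding).** *The embedding of a probability measure $\mu$ on $\mathcal X$ is the pushforward $\phi_*\mu=\mu\circ\phi^{-1}$. Thus*

$$\int f\,d(\phi_*\mu)=\int f\circ\phi\,d\mu\tag{2}$$

*for measurable $f$, whenever either side is defined. The same notation and formula apply to $T$.*

Equation (4) of [9] also writes $\phi_*\mu$ as the mean $\int\phi\,d\mu$. The pushforward is the meaning required there, because the HSD is defined through couplings of measures on $\mathcal H$.

**Definition 2 (Relative entropy).** *For probability measures $\pi$ and $m$, set*

$$\mathrm{KL}(\pi\,|\,m)=\int\log p\,d\pi=\int p\log p\,dm$$

*if $\pi$ has a density $p$ with respect to $m$, and $\mathrm{KL}(\pi\,|\,m)=+\infty$ otherwise.*

Densities are taken finite and nonnegative, and $0\log0=0$. Since $t\log t\ge t-1$, the negative part of $\log p$ is $\pi$-integrable and $\mathrm{KL}\in[0,\infty]$.

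## 3. Hilbert Sinkhorn divergence

Section 3.1 states and proves the main theorem. Section 3.2 illustrates the proof for discrete measures.

### 3.1. Formulation

Fix $\epsilon>0$ and probability measures $\mu,\nu$ on $\mathcal X$, and let $\Pi(\cdot,\cdot)$ denote the set of couplings. Write

$$\alpha=\phi_*\mu,\qquad\beta=\phi_*\nu,\qquad m=\mu\otimes\nu.$$

Then $T_*m=\alpha\otimes\beta$, since the two measures agree on rectangles.

**Definition 3 (HSD [9]).** *The Hilbert Sinkhorn divergence is*

$$\mathcal S_\epsilon(\alpha,\beta)=\inf_{\gamma\in\Pi(\alpha,\beta)}J_\phi(\gamma),\qquad J_\phi(\gamma)=\int c_\phi\,d\gamma+\epsilon\,\mathrm{KL}(\gamma\,|\,\alpha\otimes\beta).\tag{3}$$

**Theorem 1 ([9, Thm. 1]).** *Let*

$$\mathcal S_{\mathcal H,\epsilon}(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}J(\pi),\qquad J(\pi)=\int c_{\mathcal H}\,d\pi+\epsilon\,\mathrm{KL}(\pi\,|\,m).\tag{4}$$

*Then:*

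- $\mathcal S_{\mathcal H,\epsilon}(\mu,\nu)=\mathcal S_\epsilon(\phi_*\mu,\phi_*\nu)$.
- *Whenever $\pi^*$ minimizes (4), the measure $(\phi,\phi)_*\pi^*$ minimizes (3).*

**Proof.** *Step 1: pull back the density.* Let $\gamma\in\Pi(\alpha,\beta)$ have density $q$ with respect to $\alpha\otimes\beta$. Put $\bar q=q\circ T$ and $d\bar\gamma=\bar q\,dm$. The first marginal of $\gamma$ is $\alpha$, so $\int q(u,v)\,d\beta(v)=1$ for $\alpha$-a.e. $u$. Hence

$$\int\bar q(x,y)\,d\nu(y)=\int q(\phi(x),v)\,d\beta(v)=1\quad\text{for }\mu\text{-a.e. }x.$$

The same holds with the variables exchanged, so $\bar\gamma\in\Pi(\mu,\nu)$. By (1) and (2),

$$J(\bar\gamma)=\int(c_\phi q+\epsilon q\log q)\circ T\,dm=J_\phi(\gamma).\tag{5}$$

Couplings without a density have $J_\phi=\infty$. Therefore $\mathcal S_{\mathcal H,\epsilon}(\mu,\nu)\le\mathcal S_\epsilon(\alpha,\beta)$.

*Step 2: push forward the coupling.* Let $\pi\in\Pi(\mu,\nu)$ and $\gamma=T_*\pi$. Then $\gamma\in\Pi(\alpha,\beta)$ and $\int c_\phi\,d\gamma=\int c_{\mathcal H}\,d\pi$. We claim that

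$$J_\phi(T_*\pi)\le J(\pi).\tag{6}$$

We may assume $d\pi=p\,dm$, since otherwise $J(\pi)=\infty$. Then $\gamma\ll T_*m=\alpha\otimes\beta$, so $\gamma$ has a density $q$. Both $p$ and $\bar q=q\circ T$ are positive $\pi$-a.e., the latter because $\pi(\bar q=0)=\gamma(q=0)=0$. Applying $\log t\le t-1$ to $t=\bar q/p$ gives

$$\mathrm{KL}(\gamma\,|\,\alpha\otimes\beta)=\int\log\bar q\,d\pi\le\int\Big(\log p+\frac{\bar q}{p}-1\Big)d\pi\le\mathrm{KL}(\pi\,|\,m),\tag{7}$$

where the last step uses $\int(\bar q/p)\,d\pi\le\int\bar q\,dm=1$. This proves (6).

Taking the infimum in (6) gives the reverse inequality, so the two values are equal. If $\pi^*$ minimizes (4), then (6) gives $J_\phi(T_*\pi^*)\le J(\pi^*)=\mathcal S_\epsilon(\alpha,\beta)$, so $T_*\pi^*$ minimizes (3). ∎

**Remark.** The proof uses the kernel only through $c_{\mathcal H}=c_\phi\circ T$. Thus Thm. 1 holds for every measurable map $\psi$ from a measurable space into $\mathcal H$, with cost $\|\psi(x)-\psi(y)\|_{\mathcal H}^2$.

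### 3.2. Discrete measures

For $\mu=\sum_i\hat\mu_i\delta_{x_i}$ and $\nu=\sum_j\hat\nu_j\delta_{y_j}$ with positive weights, the lift in Step 1 is the matrix

$$\bar\gamma_{ij}=\frac{\hat\mu_i}{\alpha(\{u_i\})}\,\frac{\hat\nu_j}{\beta(\{v_j\})}\,\gamma(\{(u_i,v_j)\}),\qquad u_i=\phi(x_i),\quad v_j=\phi(y_j).$$

Points with the same feature share the transported mass in proportion to their weights.

Inequality (7) can be strict. Take $k(x,y)=(xy)^2$ on $\mathbb R$, and let $\mu=\nu$ be uniform on $\{-1,1\}$. The diagonal coupling has relative entropy $\log2$. Since $\phi(1)=\phi(-1)$, its image is a point mass and has relative entropy $0$. So change of variables alone cannot prove Thm. 1, even for a polynomial kernel.

## 4. Theoretical properties

Because Thm. 1 allows many-to-one maps, it applies to quantizations of $\phi$. This is a form of the block approximation of Carlier et al. [2].

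In this section $\mathcal H$ is separable. We also allow $\epsilon=0$, in which case the entropy terms are omitted. For a measurable map $\psi$ into $\mathcal H$, let $D_\psi(\mu,\nu)$ be the square root of the infimum (4) with cost $\|\psi(x)-\psi(y)\|_{\mathcal H}^2$.

**Lemma 1.** *For any two such maps $\chi,\psi$,*

$$D_\chi(\mu,\nu)\le D_\psi(\mu,\nu)+d,\qquad d=\|\chi-\psi\|_{L^2(\mu)}+\|\chi-\psi\|_{L^2(\nu)}.$$

**Proof.** Fix $\pi\in\Pi(\mu,\nu)$. Let $s=\|\psi(x)-\psi(y)\|_{L^2(\pi)}$, and let $h\ge0$ be the entropy term of $J(\pi)$. Minkowski's inequality gives $\|\chi(x)-\chi(y)\|_{L^2(\pi)}\le s+d$. Now use $\sqrt{(s+d)^2+h}\le\sqrt{s^2+h}+d$ and take the infimum over $\pi$. ∎

### 4.1. The unregularized case

This is the setting of [11] and of the remark following Theorem 1 in [9].

**Proposition 1.** *Both conclusions of Thm. 1 hold for $\epsilon=0$.*

**Proof.** If $\psi$ takes countably many values, every coupling of $\psi_*\mu$ and $\psi_*\nu$ has a density with respect to their product. Step 1 lifts it with the same cost, and pushforward also preserves cost. So the two values agree for such $\psi$.

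Fix $\delta>0$ and a dense sequence in $\mathcal H$. Let $Q(u)$ be the first term of the sequence within distance $\delta$ of $u$. The maps $Q\circ\phi$ and $Q$ are measurable and take countably many values, so

$$D_{Q\circ\phi}(\mu,\nu)=\mathcal S_0(Q_*\alpha,Q_*\beta)^{1/2}=D_Q(\alpha,\beta).$$

Lem. 1, applied on $\mathcal X$ and then on $\mathcal H$, gives $D_\phi(\mu,\nu)\le D_{\mathrm{id}}(\alpha,\beta)+4\delta$. Letting $\delta\to0$ yields $\mathcal S_{\mathcal H,0}(\mu,\nu)\le\mathcal S_0(\alpha,\beta)$. Since $T_*$ preserves cost, (6) holds with equality, and the proof ends as in Thm. 1. ∎

### 4.2. Strong consistency

Let $\mu_n,\nu_n$ be the empirical measures of the first $n$ terms of i.i.d. sequences with laws $\mu,\nu$.

**Theorem 2.** *If $\int k(x,x)\,d(\mu+\nu)<\infty$, then $\mathcal S_{\mathcal H,\epsilon}(\mu_n,\nu_n)\to\mathcal S_{\mathcal H,\epsilon}(\mu,\nu)$ almost surely.*

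This is the almost sure convergence described in [9, Sec. 4.1]. It can also be derived from the stability theorem [5, Thm. 3.7].

The threshold $N$ in [9, Thm. 2] must be allowed to depend on the sample. For example, take $k(x,y)=xy$, with $\mu$ uniform on $\{0,1\}$ and $\nu=\delta_0$. The true value is $1/2$, but the empirical value is $0$ with probability $2^{-n}$.

**Proof.** First let $\psi$ take finitely many values. By Thm. 1 (or Prop. 1 if $\epsilon=0$), $D_\psi(\mu,\nu)^2$ is the infimum of

$$G(\gamma)=\sum_{u,v}\|u-v\|_{\mathcal H}^2\gamma_{uv}+\epsilon\Big(\sum_{u,v}\gamma_{uv}\log\gamma_{uv}-\sum_u r_u\log r_u-\sum_v s_v\log s_v\Big)$$

over matrices $\gamma\in\Pi(a,b)$. Here $a=\psi_*\mu$, $b=\psi_*\nu$, and $r,s$ are the row and column sums of $\gamma$. The function $G$ is uniformly continuous on the simplex of probability matrices.

Let $0<t<1$, and let $a',b'$ be probability vectors with $a'\ge(1-t)a$ and $b'\ge(1-t)b$. A rank-one correction, as in [1], turns $\gamma\in\Pi(a,b)$ into

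$$\gamma'=(1-t)\gamma+t^{-1}\big(a'-(1-t)a\big)\otimes\big(b'-(1-t)b\big)\in\Pi(a',b'),$$

with $\|\gamma'-\gamma\|_1\le2t$.

Almost surely, $\psi_*\mu_n\to a$ and $\psi_*\nu_n\to b$, and these vectors vanish wherever their limits do. For each $t$ and all large $n$, the correction therefore applies in both directions between the true and empirical marginals. Uniform continuity of $G$ gives $D_\psi(\mu_n,\nu_n)\to D_\psi(\mu,\nu)$ almost surely.

Now fix $\delta>0$. By hypothesis $\phi\in L^2(\mu+\nu;\mathcal H)$, so some finite-valued $\psi$ is at distance less than $\delta$ from $\phi$ in both $L^2(\mu)$ and $L^2(\nu)$. By the strong law of large numbers, almost surely the same bounds eventually hold in $L^2(\mu_n)$ and $L^2(\nu_n)$. Lem. 1 then gives

$$\limsup_n|D_\phi(\mu_n,\nu_n)-D_\phi(\mu,\nu)|\le4\delta\quad\text{almost surely.}$$

Let $\delta\to0$ along a sequence. ∎

## 5. Conclusion

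The kernel formulation of the HSD follows from two facts: pulling back a density preserves the objective, and pushing forward a coupling cannot increase it. Neither needs injectivity, moment bounds, a topology on the sample space, or the existence of an optimizer. Quantizing the feature map then gives the unregularized identity and strong consistency. The approximation and sample complexity bounds of [9] are separate statements and are not treated here.

## References

[1] J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In *Advances in Neural Information Processing Systems*, 2017.

[2] G. Carlier, V. Duval, G. Peyré, and B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. *SIAM Journal on Mathematical Analysis*, 49(2), 2017.

[3] M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. In *Advances in Neural Information Processing Systems*, 2013.

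[4] S. Di Marino and A. Gerolin. An optimal transport approach for the Schrödinger bridge problem and convergence of Sinkhorn algorithm. *Journal of Scientific Computing*, 85, 2020.

[5] S. Eckstein and M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM Journal on Mathematical Analysis*, 54(6), 2022. arXiv:2110.06798.

[6] H. Föllmer. Random fields and diffusion processes. In *École d'Été de Probabilités de Saint-Flour XV–XVII*, Lecture Notes in Mathematics 1362. Springer, 1988.

[7] S. Kullback and R. A. Leibler. On information and sufficiency. *Annals of Mathematical Statistics*, 22(1):79–86, 1951.

[8] C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete and Continuous Dynamical Systems*, 34(4), 2014.

[9] Q. Li, Z. Wang, G. Li, J. Pang, and G. Xu. Hilbert Sinkhorn divergence for optimal transport. In *IEEE/CVF Conference on Computer Vision and Pattern Recognition*, 2021.

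[10] F. Xu, T. Markovich, B. Barancikova, and Y. Sun. Improving function space flow matching with kernel optimal transport. arXiv:2609.38049, 2026.

[11] Z. Zhang, M. Wang, and A. Nehorai. Optimal transport in reproducing kernel Hilbert spaces: Theory and applications. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 42(7), 2020.
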